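\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\calB}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ipL}[2]{\left\langle #1,#2\right\rangle_{\rm L}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\numberwithin{equation}{section}

\title{Klein Cutting Planes without Metric Distortion:\\
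A Two-Cone Proof in Hyperbolic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yang, Zhu, and Zhang proved that the ellipsoid method, run in one Klein chart, minimizes a geodesically convex $M$-Lipschitz function on a ball of radius $r$ in $\HH^d_{-\kappa^2}$ to accuracy $\eps Mr$ within
\[
 \left\lceil 2d(d+1)\log\frac{16\sinh s\cosh s}{s\eps}\right\rceil,
 \qquad s=\kappa r,
\]
oracle calls. Their proof computes the metric tensor of the chart in order to give the objective a Euclidean Lipschitz constant. We prove the theorem without comparing hyperbolic and Euclidean distances. In the hyperboloid model, the convex hull of the origin and a sphere of radius $t/\kappa$ is a cone of volume proportional to
\[
 V(t)=\sinh^d t\,\cosh t,
\]
wherever the sphere is centered, because Lorentz maps have determinant $\pm1$. The theorem follows by placing one such cone inside the cone over the last ellipsoid. The argument covers $d=1$ and boundary minimizers along with all other cases, and it lowers the count for the same algorithm to
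\[
 \left\lceil 2(d+1)\log\frac{V(s)}{V(\eps s/2)}\right\rceil
 \le\left\lceil 2(d+1)^2s+2d(d+1)\log\frac2\eps\right\rceil .
\]
\end{abstract}

\noindent\textbf{Key words.} geodesic convexity, hyperbolic space, ellipsoid method, Klein model, Lorentz invariance

\smallskip
\noindent\textbf{MSC codes.} 90C25, 65K05, 52A55

\section{Motivation from the one-shot Klein theorem}

An analysis of the ellipsoid method compares two volumes. The ellipsoids $E_n$ shrink at a fixed rate,
\[
 \vol(E_n)\le \exp\!\left(-\frac{n}{2(d+1)}\right)\vol(E_0),
\]
and they contain every nearly optimal point until a good point has been queried. Both facts persist in hyperbolic space, since the Klein chart turns subgradient cuts into affine cuts. What remains is to bound from below the Euclidean volume that the nearly optimal points occupy in the chart.

Criscitiello, Mart\'inez-Rubio, and Boumal \cite{CMB} obtain this bound on small balls, and Zhang, Yang, Zhu, and Zhang \cite{ZYZZ} on balls of any radius, by estimating how much the chart distorts lengths. We work one dimension higher, where hyperbolic isometries are linear and preserve Lebesgue measure. There a nearly optimal sphere can be moved to the vertex of the hyperboloid and measured by the formula for the volume of a circular cone.

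As usual, a subgradient $g\in\partial f(X)$ of $f:\calB\to\R$ is a tangent vector at $X$ with
\begin{equation}\label{eq:subgradient}
 f(Y)\ge f(X)+\ip{g}{\log_XY}_X\qquad\text{for all }Y\in\calB .
\end{equation}
An oracle call at $X\in\calB$ yields $f(X)$ and one such $g$.

\begin{theorem}[Klein cutting-plane theorem with a cone-volume bound]\label{thm:main}
Fix $d\ge1$, $\kappa>0$, $r>0$, and $\eps\in(0,1)$, and put
\[
 s=\kappa r,\qquad V(t)=\sinh^dt\,\cosh t,\qquad
 N_*=\left\lceil 2(d+1)\log\frac{V(s)}{V(\eps s/2)}\right\rceil .
\]
Let $f$ be geodesically convex and $M$-Lipschitz on a closed ball $\calB\subset\HH^d_{-\kappa^2}$ of radius $r$. With any budget $n\ge N_*$, Algorithm~\ref{alg:klein} makes at most $n$ oracle calls and outputs a queried point $\hat x$ with
\[
 f(\hat x)-\min_{\calB}f\le\eps Mr .
\]
Each update takes $O(d^2)$ arithmetic operations; for $d=1$ it is a bisection. Furthermore,
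\begin{equation}\label{eq:counts}
 N_*\le N:=\left\lceil 2d(d+1)\log\frac{16\sinh s\cosh s}{s\eps}\right\rceil
 \le\left\lceil 2d(d+1)\left(2s+\log\frac{16}{\eps}\right)\right\rceil ,
\end{equation}
and so, with $\zeta_s=s/\tanh s$,
\begin{equation}\label{eq:orders}
 N=O\bigl(d^2(s+\log(e/\eps))\bigr)=O\bigl(d^2\zeta_s\log(e/\eps)\bigr).
\end{equation}
\end{theorem}

\begin{remark}[scope and relation to the original statement]
The case $n=N$ is \cite[Theorem~1.1]{ZYZZ}, with the same algorithm, hypotheses, and constants. In \eqref{eq:orders} we write $\log(e/\eps)$, as the abstract of \cite{ZYZZ} does, so that the estimate is uniform as $\eps\uparrow1$. For $\eps$ bounded away from $1$ it may be replaced by $\log(1/\eps)$. The proof assumes only the standard description \eqref{eq:polar} of hyperbolic geodesics. The classical ellipsoid lemma is proved in Appendix~\ref{app:update}.
\end{remark}

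\section{Related work}

The algorithm and the bound $N$ are due to Zhang, Yang, Zhu, and Zhang \cite{ZYZZ}. They build on the COLT open-problem note of Criscitiello, Mart\'inez-Rubio, and Boumal \cite{CMB}, which runs the ellipsoid method in a sequence of Klein charts of radius $1/\kappa$ and uses $O(\zeta_sd^2\log^2(1/\eps))$ queries. Both papers use the fact that cuts are affine in the chart. Proposition~\ref{prop:cut} below is this known fact, and its proof condenses the Lorentz computation of \cite{ZYZZ}.

The Klein model had been used in optimization before. Eppstein \cite{Eppstein} describes how it reduces hyperbolic quasiconvex programs to Euclidean ones. Mart\'inez-Rubio \cite{MR} uses it for acceleration and proves the distortion estimate on which \cite{CMB} relies. The ellipsoid method of Criscitiello and Kim \cite{CK} for horospherically convex functions also goes through a Euclidean Lipschitz constant in this chart.

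Beyond constant curvature, Hu and Simchi-Levi \cite{HS} answer the question of \cite{CMB} on locally symmetric manifolds by moving ellipsoids between tangent spaces. Their algorithm is different and uses $O(d^4\log(2d))$ operations between queries, so their result does not contain Theorem~\ref{thm:main}.

On the Euclidean side, the central-cut update is classical, as is the argument that a small final volume forces some nearly optimal point to be cut off \cite{GLS,Nemirovski}. Rusciano \cite[Lemma~13]{Rusciano} runs that argument on Hadamard manifolds, using the Riemannian volume of a geodesic ball about an interior minimizer. Section~\ref{sec:proof} follows the same pattern.

Finally, measuring a subset of the hyperboloid by the sector that it spans with the origin is an old idea; see, for example, Popa \cite[Section~2.8]{Popa}. Our contribution is to use the convex hull of the origin and a sphere, whose volume is elementary, in place of the distortion analysis. We know of no earlier cutting-plane proof that does so.

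\section{Hyperboloid model, Lorentz maps, and Klein coordinates}\label{sec:model}

Write vectors of $\R^{d+1}$ as $X=(X_0,\bar X)$, and let
\[
 \ipL XY=X\T JY,\qquad J=\operatorname{diag}(-1,1,\dots,1),\qquad
 \HH^d=\{X:\ipL XX=-1,\ X_0>0\}.
\]
The space $\HH^d_{-\kappa^2}$ is $\HH^d$ with the metric $\kappa^{-2}\ipL\cdot\cdot$ on the tangent spaces $T_X=\{v:\ipL vX=0\}$. Rescaling the metric replaces $(r,M)$ by $(s,M/\kappa)$ and changes neither $Mr$ nor the directions of subgradients. We therefore take $\kappa=1$ and $r=s$. The points at distance $\theta$ from $X$ are then \cite[Chapter~3]{Ratcliffe}
\begin{equation}\label{eq:polar}
 Y=\cosh\theta\,X+\sinh\theta\,v,\qquad v\in T_X,\quad \ipL vv=1,
 \qquad\text{and}\qquad \log_XY=\theta v .
\end{equation}

For $P\in\HH^d$, let $\Lambda_P$ be a matrix whose columns are $P$ followed by an orthonormal basis of $T_P$. Then $\Lambda_P\T J\Lambda_P=J$. Hence $|\det\Lambda_P|=1$, and $\Lambda_P$ is an isometry of $\HH^d$ taking $o=(1,0,\dots,0)$ to $P$. Using such a map, at a cost of $O(d^2)$ operations per query, we may assume that $\calB$ is centered at $o$.

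The Klein chart is $\Phi(Y)=\bar Y/Y_0$, with inverse $u\mapsto(1,u)/\sqrt{1-\norm u^2}$. By \eqref{eq:polar} at $X=o$,
\[
 \calB=\{Y\in\HH^d:Y_0\le\cosh s\},\qquad
 E_0:=\Phi(\calB)=\{u\in\R^d:\norm u\le\tanh s\}.
\]
Throughout, $\norm\cdot$, $\vol$, and $\conv$ are the Euclidean norm, volume, and convex hull, and $\omega_d$ is the volume of the unit ball of $\R^d$.

\section{Subgradients and Euclidean central cuts}

\begin{proposition}[affine sublevel cuts]\label{prop:cut}
Let $X,Y\in\calB$ and $g=(g_0,\bar g)\in\partial f(X)$. Then
\[
 f(Y)\le f(X)\quad\Longrightarrow\quad \bar g\T\bigl(\Phi(Y)-\Phi(X)\bigr)\le0 .
\]
If $\bar g=0$, then $g=0$ and $X$ minimizes $f$.
\end{proposition}

\begin{proof}
Write $Y$ as in \eqref{eq:polar}. If $f(Y)\le f(X)$, then $\theta\ipL gv\le0$ by \eqref{eq:subgradient}. Since $\ipL gX=0$,
\[
 \bar g\T\bigl(\Phi(Y)-\Phi(X)\bigr)
 =\ipL{g}{\frac{Y}{Y_0}-\frac{X}{X_0}}
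 =\frac{\sinh\theta}{Y_0}\ipL gv\le0 .
\]
If $\bar g=0$, then $\ipL gX=0$ forces $g_0=0$, and \eqref{eq:subgradient} says that $X$ is a minimizer.
\end{proof}

The cuts are applied to ellipsoids $E(c,Q)=\{c+Q^{1/2}z:\norm z\le1\}$ with $Q\succ0$. For a normal $a\ne0$, the central-cut update of $E=E(c,Q)$ is $E^+=E(c^+,Q^+)$, where
\begin{equation}\label{eq:update}
 b=\frac{Qa}{\sqrt{a\T Qa}},\qquad c^+=c-\frac{b}{d+1},\qquad
 Q^+=\frac{d^2}{d^2-1}\left(Q-\frac{2}{d+1}bb\T\right).
\end{equation}
For $d=1$ read $Q^+=Q/4$, which bisects the interval $E$.

\begin{lemma}[classical central-cut lemma; see Appendix~\ref{app:update}]\label{lem:update}
For every $d\ge1$,
\[
 E\cap\{u:a\T(u-c)\le0\}\subseteq E^+,\qquad
 \vol(E^+)<\exp\!\left(-\frac1{2(d+1)}\right)\vol(E).
\]
\end{lemma}

\section{Two cones and volume in the Klein chart}

The next lemma is the only new ingredient of the proof.

\begin{lemma}[two-cone comparison]\label{lem:cones}
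Let $S=\{Y:\dist(P,Y)=\rho\}$ be a hyperbolic sphere contained in $\calB$. If a compact convex set $E\subset\R^d$ contains $\Phi(S)$, then
\[
 \frac{\vol(E)}{\vol(E_0)}\ge\frac{V(\rho)}{V(s)} .
\]
\end{lemma}

\begin{proof}
Consider the two solid cones in $\R^{d+1}$
\[
 C=\conv(S\cup\{0\}),\qquad K=\{t(1,u):0\le t\le\cosh s,\ u\in E\}.
\]
The cone $K$ is convex, and it contains $0$ and every point $Y=Y_0\,(1,\Phi(Y))$ of $S$. Thus $C\subseteq K$.

The linear map $\Lambda_P^{-1}$ preserves volume and takes $S$ to the sphere of radius $\rho$ about $o$, which is $\{(\cosh\rho,w):\norm w=\sinh\rho\}$. So it takes $C$ to a right circular cone of height $\cosh\rho$ and base radius $\sinh\rho$. The volume of a cone in $\R^{d+1}$ is base times height over $d+1$, so $\vol(C)\le\vol(K)$ reads
\[
 \omega_dV(\rho)\le\cosh^{d+1}s\,\vol(E).
\]
Divide by $\omega_dV(s)=\cosh^{d+1}s\,\vol(E_0)$.
\end{proof}

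\section{The one-chart cutting-plane algorithm}

We restate \cite[Algorithm~7.1]{ZYZZ}, leaving the number of steps as a parameter.

\begin{algorithm}[Klein cutting planes with budget $n$]\label{alg:klein}
Start from $E_0=E(0,\tanh^2s\,I)$. For $k=0,\dots,n-1$, with $c_k$ the center of $E_k$:
\begin{enumerate}
\item If $\norm{c_k}>\tanh s$, take $a_k=c_k$.
\item Otherwise call the oracle at $q_k=\Phi^{-1}(c_k)$, obtaining $g\in\partial f(q_k)$, and take $a_k=\bar g$. If $a_k=0$, stop and output $q_k$.
\item Obtain $E_{k+1}$ from $E_k$ by \eqref{eq:update} with $a=a_k$.
\end{enumerate}
Output a queried point $\hat x$ of least value. One exists because $c_0=0$ leads to a query.
\end{algorithm}

\begin{proposition}[better points are never cut off]\label{prop:survive}
Suppose that all $n$ updates are performed. If $Y\in\calB$ and $f(Y)\le f(\hat x)$, then $\Phi(Y)\in E_n$.
\end{proposition}

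\begin{proof}
The point $u=\Phi(Y)$ lies in $E_0$, so by Lemma~\ref{lem:update} it suffices to check that $a_k\T(u-c_k)\le0$ for each $k$. In step 1 this holds because $\norm u<\norm{c_k}$. In step 2 it follows from Proposition~\ref{prop:cut}, since $f(Y)\le f(\hat x)\le f(q_k)$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An early stop outputs a minimizer, by Proposition~\ref{prop:cut}, so suppose that all $n$ updates are performed. Let $X^*$ minimize $f$ on the compact ball $\calB$, and put
\[
 \rho=\frac{\eps s}{2},\qquad P=\exp_o\!\bigl((1-\eps/2)\log_oX^*\bigr).
\]
Then $\dist(o,P)\le s-\rho$ and $\dist(P,X^*)\le\rho$. By the triangle inequality, the sphere $S$ of radius $\rho$ about $P$ lies in $\calB$ and within distance $2\rho$ of $X^*$. Lemma~\ref{lem:update} and $n\ge N_*\ge1$ give
\[
 \frac{\vol(E_n)}{\vol(E_0)}<\exp\!\left(-\frac{n}{2(d+1)}\right)\le\frac{V(\rho)}{V(s)} .
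\]
By Lemma~\ref{lem:cones}, some $Y\in S$ has $\Phi(Y)\notin E_n$. By Proposition~\ref{prop:survive},
\[
 f(\hat x)<f(Y)\le f(X^*)+2M\rho=f(X^*)+\eps Mr .
\]

Each step makes at most one oracle call, and \eqref{eq:update} takes $O(d^2)$ operations. The first inequality in \eqref{eq:counts} follows from $V(s)\le(\sinh s\cosh s)^d$ and $V(\rho)\ge\rho^d$. The second follows from $\sinh s\le s\cosh s\le se^s$. Finally, $\zeta_s\ge\max\{1,s\}$ gives \eqref{eq:orders}.
\end{proof}

\section{Improved constants and the large-radius regime}

The last paragraph of the proof shows that the constant $16$ in $N$ can be replaced by $2$. Using $V(s)\le s^de^{(d+1)s}$ instead, we get
\[
 N_*\le\left\lceil 2(d+1)^2s+2d(d+1)\log\frac2\eps\right\rceil .
\]
By comparison, $N\sim4d(d+1)s$ as $s\to\infty$ with $d$ and $\eps$ fixed. The coefficient of $s$ is thus multiplied by at most $(d+1)/(2d)$, which tends to $1/2$ in high dimension. For example, $d=4$, $s=8$, and $\eps=10^{-3}$ give $N=889$ and $N_*=587$.

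\section{Relation to the metric-distortion proof}

Our proof shares the validity of the cuts and the central-cut lemma with \cite{ZYZZ}. The other three parts of that argument are no longer needed.
\begin{enumerate}
\item \emph{Metric distortion} \cite[Lemma~5.1 and Corollary~5.2]{ZYZZ}. That proof differentiates $\Phi^{-1}$, computes the metric tensor and its eigenvalues, and integrates along chords to find a Lipschitz constant for $f\circ\Phi^{-1}$. The inclusion $C\subseteq K$ replaces all of this. The Lipschitz hypothesis is used once, in the hyperbolic metric.
\item \emph{Euclidean Lipschitz localization} \cite[Lemma~6.3]{ZYZZ}. That lemma builds a Euclidean ball of good points in two cases, according to the distance from the minimizer to the boundary, under a condition on the accuracy that must be checked afterwards. Here one hyperbolic sphere serves for every minimizer and every $\eps\in(0,1)$.
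\item \emph{The separate convergence proof for $d=1$} \cite[Lemma~6.2]{ZYZZ}. In that dimension $S$ is a pair of points, the two cones are triangles, and Section~\ref{sec:proof} applies unchanged.
\end{enumerate}
The first item also explains the better bound. A Lipschitz constant charges the largest stretch of $\Phi^{-1}$, namely $\cosh^2s$, to each of the $d$ directions, for a volume factor $\cosh^{2d}s$. The cone $K$ costs only $\cosh^{d+1}s$.

\section{Conclusion}

The query bound for the one-chart Klein method follows from the Euclidean ellipsoid lemma and two linear features of the hyperboloid model: its halfspaces are cut out by linear forms, and its isometries are linear maps of determinant $\pm1$. Radius and accuracy enter together, through the ratio of cone volumes $V(s)/V(\eps s/2)$. Like the original proof, this one is specific to constant curvature, and it does not address general Hadamard manifolds.

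\appendix
\section{Verification of the central-cut update}\label{app:update}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Use the coordinates $z=Q^{-1/2}(u-c)$, and put $p=Q^{1/2}a/\norm{Q^{1/2}a}$ and $t=p\T z$. Then $E$ is the unit ball and the cut is $t\le0$. Since $b=Q^{1/2}p$, the ellipsoid $E^+$ has center $-p/(d+1)$, semiaxis $d/(d+1)$ along $p$, and semiaxes $d/\sqrt{d^2-1}$ in the $d-1$ orthogonal directions (there are none if $d=1$). It is therefore given by
\[
 \bigl((d+1)t+1\bigr)^2+(d^2-1)\bigl(\norm z^2-t^2\bigr)\le d^2,
\]
or, after expanding and dividing by $d+1$,
\[
 2t(t+1)+(d-1)\bigl(\norm z^2-1\bigr)\le0 .
\]
Both terms are nonpositive when $\norm z\le1$ and $t\le0$, which proves the inclusion. The volume ratio is the product of the semiaxes. It is $1/2<e^{-1/4}$ for $d=1$. For $d\ge2$, the inequality $1+x<e^x$ for $x\ne0$ gives
\[
 \left(1-\frac1{d+1}\right)\left(1+\frac1{d^2-1}\right)^{(d-1)/2}
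 <\exp\!\left(-\frac1{d+1}+\frac1{2(d+1)}\right)
 =\exp\!\left(-\frac1{2(d+1)}\right).\qedhere
\]
\end{proof}

\end{document}
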